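# Limits of Total Variation Guarantees for Simplified Risk Averse POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pariente and Indelman bound the conditional value at risk (CVaR) of a POMDP policy through the total variation distance between the original and simplified belief dynamics. With exact beliefs, this distance can be maximal for arbitrarily close models. We ask how small any other belief representation can make it. A representation is one randomized procedure, run with either model, that estimates the expectation of each fixed $[0,1]$-valued state function with root mean square error $\eta$.

Consider finite POMDPs with at most $n$ states, any number of actions, horizon $T$, and one-step models at distance $\delta$. Fix a small $\eta$ and let $n\ge\eta^{-4}$. Up to factors polylogarithmic in $T/\delta$, and capped at one, the optimal worst-case distance is $T\delta\min\{T,n\}$ for closed-loop policies and $T\delta\min\{T,\log n\}$ for open-loop policies. With no bound on $n$, both are $\Theta(\min\{1,T^2\delta/\eta^2\})$, which fresh posterior samples attain. The closed-loop lower bound also appears as an actual gap between CVaR values, under a randomized history-dependent policy.

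## 1 Introduction

An agent that acts under partial observability often replaces an expensive model with a cheap one. If the agent is risk averse, it needs to know what the replacement does to the tail of its cost. CVaR [Rockafellar and Uryasev, 2000] is a standard measure of that tail.

Pariente and Indelman [2024] answer this question by comparing the two belief-MDPs in total variation (TV). Their guarantees therefore cover every policy on beliefs, including discontinuous ones. They are stated for exact beliefs and for the particle beliefs of Lim et al. [2023]. The upper bound is informative only when the accumulated TV distance is below the risk level $\alpha$.

What a designer controls, however, is the distance $\delta$ between the two transition and observation models. One might hope that the belief processes then differ by $O(T\delta)$. For exact beliefs they can be mutually singular for arbitrarily small $\delta$ (Example 3.1). Since the belief representation is a design choice, the reach of this approach depends on how well the best representation can do.

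Earlier work leaves this question open. Lev-Yehudi et al. [2024] and Pariente and Indelman [2026] use a state-level distance between observation models. That distance controls the law of the observations, but not the TV distance between the beliefs that two different filters compute from them. Demirci et al. [2025] and Caduri Kalif and Indelman [2026] bound the Wasserstein distance between belief kernels, which controls Lipschitz functions of the belief. We know of no earlier lower bound that covers all representations.

Our tools come from algorithmic stability, where TV-stable outputs were studied by Bassily et al. [2016] and Kalavasis et al. [2023]. The lower bounds use a fingerprinting correlation test [Bun et al., 2014; Dwork et al., 2015], and one of them discards exposed coordinates as in Hardt and Ullman [2014]. The upper bounds use the binary tree over time of Dwork et al. [2010] and Chan et al. [2011]. Perturbing intermediate matrix products goes back to Saks and Zhou [1999]. Keeping a sample until its weight drops is an idea of Geulen et al. [2010].

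Our contributions, for finite POMDPs and the accuracy notion of Section 3, are the following.

- Worst-case lower bounds for every representation. In large state spaces the distance grows as $T^2\delta/\eta^2$ until it reaches a constant.
- Three representations that match these bounds for fixed accuracy, up to polylogarithmic factors. One has distance $O(nT\delta\log^2T/\eta^2)$ and needs no mixing assumption.
- An exponential separation. The loss over $T\delta$ is about $\min\{T,n\}$ with feedback and unrestricted action sets, and about $\min\{T,\log n\}$ without feedback.

## 2 Preliminaries

Throughout, $T\ge2$, $n\ge3$, $0<\eta\le1/100$ and $0<\delta\le1/2$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

### 2.1 Partially Observable Markov Decision Process

A model $M=(X,A,Z,K,b_0)$ has finite state, action and observation spaces, an initial belief $b_0$, and a kernel $K(x',z\mid x,a)$. The kernel combines the transition and observation models, and the observation may depend on the action. The belief $b_t$ is the law of $x_t$ given $a_{0:t-1}$ and $z_{1:t}$. We write $b(f)=\sum_x b(x)f(x)$. Conditional laws given impossible events are defined arbitrarily.

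Let $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Models $M$ and $M_s$ are *$\delta$-close* if they have the same spaces and initial belief, and
$$\max_{x,a}\mathrm{TV}\big(K(\cdot\mid x,a),K_s(\cdot\mid x,a)\big)\le\delta .$$

### 2.2 Conditional Value-at-Risk and total variation

For $\alpha\in(0,1)$,
$$\mathrm{CVaR}_\alpha(R)=\min_w\big\{w+\alpha^{-1}\mathbb E(R-w)^+\big\}.\tag{1}$$

We use two known facts. The first underlies Theorem 4.4 of Pariente and Indelman [2024]. For the second, compare Theorem 6 of Caduri Kalif and Indelman [2026].

**Lemma 2.1.**

1. Let two random sequences be generated step by step. The TV distance between their laws is at most the sum, over steps, of the expected TV distance between the two kernels of that step. Both kernels are evaluated at the past of the first sequence.
2. Let any agent that sees only its own past and the observations interact with $M$ for $\ell$ steps, from a state with law $\beta$. Let $\beta_\ell$ and $\beta^s_\ell$ be the Bayes updates of $\beta$ computed with $M$ and with a $\delta$-close $M_s$. Then $\mathbb E\,\mathrm{TV}(\beta_\ell,\beta_\ell^s)\le2\ell\delta$.

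Appendix A.1 gives the short proofs.

## 3 Problem Formulation

**Example 3.1.** Take two static, equally likely states. The sensor reports the wrong state with probability $1/4$ in $M$ and $1/4+\delta$ in $M_s$, where $\delta\le1/4$. After one observation, the posterior of a state lies in $\{1/4,3/4\}$ under $M$ and in $\{1/4+\delta,3/4-\delta\}$ under $M_s$. The two belief kernels are at TV distance one.

We therefore allow any replacement for the exact belief. A *representation* $\Phi$ is a randomized procedure that is given a model and the horizon. After each pair $(a_{t-1},z_t)$ it emits a distribution $\hat b_t$ on $X$, with $\hat b_0=b_0$. Its memory and computation are unlimited. It is told neither the policy nor the other model.

A policy chooses $a_t$, possibly at random, from the *record* $(a_{0:t-1},\hat b_{1:t})$. Let $\Pi_{\rm cl}$ be the class of all such closed-loop policies. Let $\Pi_{\rm ol}$ be the open-loop policies, which ignore the emitted beliefs.

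**Definition 1.** $\Phi$ is *$\eta$-accurate for $\Pi$* if
$$\mathbb E\big(\hat b_t(f)-b_t(f)\big)^2\le\eta^2$$
for every model with at most $n$ states, every $\pi\in\Pi$, every $t\le T$ and every fixed $f:X\to[0,1]$.

This is the usual mean square guarantee for particle approximations.

**Definition 2.** Run $\pi$ once with the environment and $\Phi$ both using $M$, and once with both using $M_s$. The *discrepancy* $\epsilon$ is the TV distance between the two laws of the final record $(a_{0:T},\hat b_{1:T})$. For $\Pi=\Pi_{\rm cl}$ and $\Pi=\Pi_{\rm ol}$, define $\epsilon_{\rm cl}$ and $\epsilon_{\rm ol}$ respectively as
$$\inf_{\Phi\ \eta\text{-accurate for }\Pi}\ \ \sup_{M,M_s\ \delta\text{-close},\ |X|\le n,\ \pi\in\Pi}\ \epsilon .$$

For a cost $c:X\times A\to[0,1]$, the value function is
$$V^\pi_M(\alpha)=\mathrm{CVaR}_\alpha\Big(\sum_{t=1}^T\hat b_t\big(c(\cdot,a_t)\big)\Big).$$
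The return is a function of the record, so the two return CDFs differ by at most $\epsilon$. Taking $w\in[0,T]$ in (1) gives
$$|V^\pi_M(\alpha)-V^\pi_{M_s}(\alpha)|\le T\epsilon/\alpha .\tag{2}$$

Suppose the emitted beliefs form a belief-MDP. By Lemma 2.1(1), $\epsilon$ is then at most the quantity $\sum_t\mathbb E\Delta^s(\hat b_t,a_t)$ of Pariente and Indelman [2024], where $\Delta^s$ is the $L^1$ distance between the belief kernels. We include the first transition in this sum, whereas their printed sum starts one step later. Lower bounds on $\epsilon$ thus hold however that sum is estimated.

## 4 Lower bounds for the discrepancy and the value function

### 4.1 Discrepancy bounds

**Theorem 4.1** (Closed loop).
$$\epsilon_{\rm cl}=\Omega\Big(\min\big\{1,\ T\delta\min\{T/\eta^2,\,n\}\big\}\Big).$$

**Theorem 4.2** (Open loop). If $n\ge\eta^{-4}$, then
$$\epsilon_{\rm ol}=\Omega\Big(\min\big\{1,\ T\delta\min\{T,\log n\}/\eta^2\big\}\Big).$$

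Both are proved in Appendix A.2. The constructions first let a transition error of order $T\delta$ accumulate in the belief. They then force the representation to disclose new information about that belief at every step.

Without feedback, this is done by observations that halve the support, which can happen only about $\log n$ times. With feedback, a policy can make the coordinates already disclosed useless, and no observations are needed. That construction uses $2^{O(n)}$ actions. The open-loop construction uses at most $T$.

### 4.2 Value function bounds

Up to the factor $1/\alpha$ in (2), the discrepancy is realized as a gap in value.

**Theorem 4.3.** Let $T\ge4$ and $\alpha\in(0,1)$, and let $\Phi$ be $\eta$-accurate for $\Pi_{\rm cl}$. There are $\delta$-close models with at most $n$ states, a cost in $[0,1]$ and a policy $\pi\in\Pi_{\rm cl}$ such that
$$V^\pi_M(\alpha)-V^\pi_{M_s}(\alpha)=T\cdot\Omega\Big(\min\big\{1,\ T\delta\min\{T/\eta^2,\,n\}\big\}\Big).$$

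The proof is also in Appendix A.2.

## 5 Belief representations

Let $N=\lceil\eta^{-2}\rceil$. Theorems 5.1–5.3 are proved in Appendix A.3.

### 5.1 Fresh samples

At each time, emit the empirical distribution of $N$ new independent samples from $b_t$.

**Theorem 5.1.** This representation is $\eta$-accurate for $\Pi_{\rm cl}$. For every $\delta$-close pair and every policy, $\epsilon\le T\delta+NT(T+1)\delta$.

### 5.2 A tree of noisy beliefs

Fresh samples expose an old model error at every step. A tree limits the number of exposures. Let $p(t)$ be $t$ with its lowest nonzero binary digit cleared, and let $d=\lfloor\log_2T\rfloor+1$. The *chain* $t,p(t),p(p(t)),\dots,0$ has at most $d$ links. At most $T/2^j$ times $t\le T$ have $t-p(t)=2^j$, so
$$\sum_{t=1}^T\big(t-p(t)\big)\le Td.\tag{3}$$

Put $\theta=\eta^2/(2d)$. At time $t$, let $\beta_t$ be the Bayes update of $\hat b_{p(t)}$ along steps $p(t)+1,\dots,t$. Draw $U_t$ uniformly from $[0,1]^X$ and set
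$$v_t=\beta_t+\frac{\theta}{|X|}U_t,\qquad \hat b_t=\frac{v_t}{\|v_t\|_1}.$$
A whole run takes at most $Td$ one-step Bayes updates.

**Theorem 5.2.** Under every policy, $\mathbb E\,\mathrm{TV}(\hat b_t,b_t)\le\eta^2$, so this representation is $\eta$-accurate for $\Pi_{\rm cl}$. For every $\delta$-close pair with at most $n$ states and every policy,
$$\epsilon\le T\delta\,\big(1+16nd^2/\eta^2\big).$$

### 5.3 A tree of lazy samples

Without feedback, $n$ can be replaced by $\log n$. Put $\theta=\eta/(2d^2)$ and run $N$ independent copies of the following sampler.

Let $0=s_0<s_1<\dots<s_\ell=t$ be the chain of $t$, and let $p=s_{\ell-1}$. At time $t$ the sampler stores a tuple $(y_1,\dots,y_\ell)$ that stands for $(x_{s_1},\dots,x_{s_\ell})$. Conditioning on $x_{s_0}=y_0$ below means no conditioning.

1. Copy the tuple $(y_1,\dots,y_{\ell-1})$ stored at time $p$.
2. For $i=1,\dots,\ell-1$ in turn, compute
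$$q=P(x_{s_i}=\cdot\mid x_{s_{i-1}}=y_{i-1},z_{1:p}),\qquad r=P(x_{s_i}=\cdot\mid x_{s_{i-1}}=y_{i-1},z_{1:t}).$$
On the support of $q$, define
$$\rho(y)=\Big(1-(1+\theta)\frac{r(y)}{q(y)}\Big)^+,\qquad \bar\rho=\sum_yq(y)\rho(y),\qquad \gamma(y)=\min\{1,\rho(y)+\bar\rho/\theta\}.$$
Reject $y_i$ with probability $\gamma(y_i)$, and stop at the first rejection.
3. Let $i$ be the rejected index, or $i=\ell$ if there is none. Draw $(y_i,\dots,y_\ell)$ from the posterior of $(x_{s_i},\dots,x_{s_\ell})$ given $x_{s_{i-1}}=y_{i-1}$ and $z_{1:t}$.

The representation emits the empirical distribution of the $N$ values of $y_\ell$. Old entries are redrawn only when the observations move their posterior, and the observations carry at most $\log n$ nats about any one past state.

**Theorem 5.3.** This representation is $\eta$-accurate for $\Pi_{\rm ol}$. For every $\delta$-close pair with at most $n$ states and every open-loop policy,
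$$\epsilon=O\big(T\delta\,\log n\,\log^{10}(T/\delta)/\eta^5\big).$$

### 5.4 Performance guarantees

Combining Theorems 4.1, 4.2 and 5.1–5.3 gives the main result.

**Corollary 5.4.** Fix $\eta$ and let $n\ge\eta^{-4}$. Up to constants depending on $\eta$:

1. $\epsilon_{\rm cl}$ equals $\min\{1,T\delta\min\{T,n\}\}$ within a factor $\log^2T$.
2. $\epsilon_{\rm ol}$ equals $\min\{1,T\delta\min\{T,\log n\}\}$ within a factor $\log^{10}(T/\delta)$.

Moreover, with absolute constants, $\epsilon_{\rm cl}=\Theta(\min\{1,T^2\delta/\eta^2\})$ whenever $n\ge T/\eta^2$. The same holds for $\epsilon_{\rm ol}$ whenever $n\ge\max\{2^T,\eta^{-4}\}$.

For example, take $n=T$ and $\delta=T^{-3/2}$ with $\eta$ fixed. As $T$ grows, $\epsilon_{\rm ol}$ tends to zero while $\epsilon_{\rm cl}$ stays bounded away from zero.

In large state spaces, and for $\alpha$ below an absolute constant, the condition $\epsilon<\alpha$ can be guaranteed only for $T=O(\eta\sqrt{\alpha/\delta})$. A discrepancy of $T\delta$ would have allowed horizons up to $\alpha/\delta$.

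## 6 Conclusions

For fixed accuracy, we determined up to polylogarithmic factors how far a change of belief representation can improve belief-level TV guarantees. With few states, a tree of noisy beliefs makes the discrepancy nearly linear in the horizon. With many states, no representation beats fresh posterior samples by more than a constant factor.

The results have several limitations. The lower bounds are worst case, and their hard pairs differ in the transition model. They concern one procedure run with each model, so they do not apply when both systems share a filter built for one of the models. The upper bounds require exact posterior computations. We have not determined the logarithmic factors, the dependence on $\eta$ for small $n$, or the closed-loop rate with few actions.

## A Appendix

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** For part 1, let the $j$-th hybrid use the kernels of the first sequence for $j$ steps and those of the second afterwards. Consecutive hybrids differ by the corresponding summand, so the triangle inequality applies.

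For part 2, let $P$ be the joint law of $x_\ell$ and the agent's information. Let $\tilde P$ be this law when the environment uses $K_s$ and the agent is unchanged. Part 1 gives $\mathrm{TV}(P,\tilde P)\le\ell\delta$. The agent's own probabilities cancel in Bayes' rule, so the posteriors of $x_\ell$ under $P$ and $\tilde P$ are $\beta_\ell$ and $\beta^s_\ell$.

Let $Q$ draw the information from $P$ and then $x_\ell$ from $\beta^s_\ell$. Then $\mathbb E\,\mathrm{TV}(\beta_\ell,\beta_\ell^s)=\mathrm{TV}(P,Q)$ and $\mathrm{TV}(Q,\tilde P)\le\ell\delta$. The triangle inequality finishes the proof. ∎

### A.2 Proofs of Section 4

Both constructions use models $M_\sigma$ indexed by $\sigma\in\{\pm1\}^m$. The states are an initial state $*$ and the pairs $(i,y)\in[m]\times\{\pm1\}$. The action *load* moves $*$ to each $(i,\sigma_i)$ with probability $1/(mT)$. Otherwise it leaves the state unchanged, and its observation is constant. No other action depends on $\sigma$. Hence models whose signs differ in $j$ places are $j/(mT)$-close.

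For some $1\le k\le T/2$, the policy starts by loading $T-k$ times. The mass outside $*$ is then
$$\lambda=1-(1-1/T)^{T-k}\ge1-e^{-1/2}>1/3 .$$

**Lemma A.1.** Fix $\Phi$ and an open-loop policy. Suppose a function $W\in\mathbb R^m$ of the record satisfies $\|W\|_1\le k$ and, under every $M_\sigma$,
$$\mathbb E\langle W,\sigma\rangle\ge k/10,\qquad\mathbb E\|W\|_2^2\le k^2v .$$
Then the supremum $\bar\epsilon$ of the discrepancy of this policy, over $\delta$-close pairs on these spaces, is $\Omega(\min\{1,T\delta/v\})$.

*Proof.* Let $D=\min\{1,400v\}$. Draw $\sigma$ uniformly, put each index in a set $S$ independently with probability $D$, and let $\sigma'$ be $\sigma$ flipped on $S$. Let $\psi$ be $(Dk)^{-1}\sum_{i\in S}W_i\sigma_i$, clipped to $[-1,1]$.

Suppose the record comes from $M_\sigma$. Then $S$ is independent of $(\sigma,W)$. Given $(\sigma,W)$, the unclipped statistic has mean $\langle W,\sigma\rangle/k\in[-1,1]$ and variance $(1-D)\|W\|_2^2/(Dk^2)$. Clipping is 1-Lipschitz, so
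$$\mathbb E\psi\ge\tfrac1{10}-\sqrt{(1-D)v/D}\ge\tfrac1{20}.$$

If the record comes from $M_{\sigma'}$, then $S$ is independent of $(\sigma',W)$, and $\sigma=-\sigma'$ on $S$. The same computation gives $\mathbb E\psi\le-1/20$. Since $|\psi|\le1$, the discrepancy of $(M_\sigma,M_{\sigma'})$ is at least $1/20$ on average.

Linear interpolation of the kernels joins these two models by at most $1+|S|/(mT\delta)$ pairs that are $\delta$-close. The triangle inequality and averaging give $1/20\le\bar\epsilon\,(1+D/(T\delta))$. ∎

**Proof of Theorem 4.1.** Let $m=\lfloor(n-1)/2\rfloor$ and $k=\lfloor T/2\rfloor$. There is a single observation. For each $h\in\{\pm1\}^m$, add an action that maps $(i,y)$ to $(i,yh_i)$ and fixes $*$. After loading, the open-loop policy plays $k$ independent uniform such actions.

Let $H_j$ be the coordinatewise product of the first $j$ of them, and let $\mu_j$ be the belief emitted after the $j$-th. The true belief then puts mass $\lambda/m$ on each $(i,\sigma_iH_j(i))$. Fix $\sigma$ and define
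$$w_j(i)=H_j(i)\big(\mu_j(i,1)-\mu_j(i,-1)\big),\qquad e_j=w_j-\lambda\sigma/m .$$

We claim that every $s\in\{\pm1\}^m$ determined by the record before the $j$-th of these actions satisfies
$$\mathbb E\langle e_j,s\rangle^2\le4\eta^2.\tag{4}$$
To see this, fix $G\in\{\pm1\}^m$. Consider the closed-loop policy that agrees with ours up to that action and then chooses it so that $H_j(i)=G_is_i$ for all $i$. Let $f(i,y)=yG_i$ and $f(*)=0$. Under this policy, the error of $\mu_j$ on $f$ is exactly $\langle e_j,s\rangle$. The function $f$ is fixed and takes values in $[-1,1]$, so the mean square error is at most $4\eta^2$.

Now average over uniform $G$. This makes $H_j$ uniform and independent of the past, as it is under the open-loop policy, which proves (4).

Averaging (4) over constant sign vectors gives $\mathbb E\|e_j\|_2^2\le4\eta^2$. Hence $\mathbb E\|w_j\|_2^2\le8\eta^2+2/m$. Set $W_0=0$ and
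$$F_j=\{i:|W_{j-1}(i)|\le4k/m\},\qquad W_j=W_{j-1}+w_j\mathbf 1_{F_j}.$$
These are functions of the record alone. Since $\|w_j\|_1\le1$, we have $\|W_j\|_1\le k$, and so $|F_j|\ge3m/4$.

The vector $\sigma\mathbf 1_{F_j}$ is the average of two sign vectors covered by (4). Therefore
$$\mathbb E\langle W_k,\sigma\rangle\ge k(3\lambda/4-2\eta)\ge k/10.$$
By the definition of $F_j$,
$$\|W_j\|_2^2\le\|W_{j-1}\|_2^2+8k/m+\|w_j\|_2^2 .$$
Lemma A.1 now applies to $W_k$ with $v=8\eta^2/k+10/m$. ∎

**Proof of Theorem 4.2.** Let $J=\lceil\eta^{-2}\rceil$ and $k=\min\{\lfloor T/2\rfloor,\lfloor\frac14\log_2n\rfloor\}$. Identify $[m]$ with $\{0,1\}^k\times[J]$. Since $n\ge\eta^{-4}\ge10^8$, we have $k\ge1$ and $2m+1\le4n^{3/4}+1\le n$.

For $j\le k$, add an action *read $j$* that leaves the state unchanged. Its observation is the $j$-th bit of $i$ in state $(i,y)$, and a fair coin in state $*$. After loading, the policy reads $1,\dots,k$.

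Let $C_j$ be the set of states $(i,\sigma_i)$ such that $i$ agrees with the first $j$ observed bits. After $j$ reads, the true belief has mass $1-\lambda$ on $*$ and spreads mass $\lambda$ uniformly over $C_j$. The next bit is fair and independent of everything emitted so far. For $0\le j<k$, let $\mu_j$ be the belief emitted after $j$ reads.

Apply accuracy to functions that take independent random signs on a fixed family of disjoint sets $E_1,E_2,\dots$ and vanish elsewhere. This gives
$$\mathbb E\sum_u\big(\hat b_t(E_u)-b_t(E_u)\big)^2\le4\eta^2 .$$
We use three families: the states $(i,\sigma_i)$ grouped by their first $j$ bits, the single set $B=\{(i,-\sigma_i):i\in[m]\}$, and the singletons. Since $|C_j|\ge J$, they give respectively
$$\mathbb E\mu_j(C_j)\ge\lambda-2\eta,\qquad\mathbb E\mu_j(B)\le2\eta,\qquad\mathbb E\sum_{i,y}\mu_j(i,y)^2\le8\eta^2+2/J\le10\eta^2 .$$

Define $\nu(i,y)=\max_{0\le j<k}\mu_j(i,y)$ and $W_i=\nu(i,1)-\nu(i,-1)$. Then $\|W\|_1\le k$ and $\mathbb E\|W\|_2^2\le10k\eta^2$.

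The sets $C_j\setminus C_{j+1}$ are disjoint, and the next bit removes each element of $C_j$ with probability $1/2$. Therefore
$$\mathbb E\langle W,\sigma\rangle\ge\sum_{j<k}\mathbb E\big[\mu_j(C_j\setminus C_{j+1})-\mu_j(B)\big]\ge k(\lambda/2-3\eta)\ge k/10 .$$
Lemma A.1 applies with $v=10\eta^2/k$. ∎

**Proof of Theorem 4.3.** Let $T'=\lfloor T/2\rfloor$. Define a representation for horizon $T'$ that adds an action *pay* to the model and then runs $\Phi$. This action leaves the state unchanged and has a constant observation. The new representation is $\eta$-accurate for closed-loop policies.

Theorem 4.1 gives a $\delta$-close pair, a policy that never pays, and an event $E$ of the record at time $T'$ such that
$$P(E)-P_s(E)=\Omega\big(\min\{1,T\delta\min\{T/\eta^2,n\}\}\big).$$
Extend the policy as follows. If $E$ occurs and an independent coin of bias $\alpha$ comes up heads, it pays at times $T'+1,\dots,T$. Otherwise it never pays.

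Let paying cost one and all other actions cost zero. The return is $T-T'$ with probability $\alpha P(E)\le\alpha$, and zero otherwise. Thus $V^\pi_M(\alpha)=(T-T')P(E)$, and likewise $V^\pi_{M_s}(\alpha)=(T-T')P_s(E)$. ∎

### A.3 Proofs of Section 5

In each proof we bound the TV distance for the larger process that also contains the hidden states, the observations and the variables stored by $\Phi$. This bounds $\epsilon$. In Lemma 2.1(1), the environment steps contribute at most $T\delta$ and the policy steps contribute nothing.

**Proof of Theorem 5.1.** Given the past, $\hat b_t(f)$ is unbiased and has variance at most $1/(4N)$. By Lemma 2.1(2), the $N$ samples at time $t$ contribute at most $2Nt\delta$. Summing over $t$ gives the bound. ∎

**Proof of Theorem 5.2.** Write $p=p(t)$. Let $G_t$ be the ordered product of the matrices $\big(K(x',z_\tau\mid x,a_{\tau-1})\big)_{x,x'}$ over $p<\tau\le t$. With beliefs as row vectors, $b_t\propto b_pG_t$ and $\beta_t\propto\hat b_pG_t$. Define
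$$\Lambda_0=1,\qquad\Lambda_t=\Lambda_p\,\|v_t\|_1\,\frac{\|\hat b_pG_t\|_1}{\|b_pG_t\|_1}.$$
Since $\beta_t\le v_t$ pointwise, induction along the chain gives
$$b_t\le\Lambda_t\hat b_t\quad\text{pointwise}.\tag{5}$$

Condition on the agent's information at time $p$. The fraction in $\Lambda_t$ is the likelihood ratio of its further information up to $z_t$, under $x_p\sim\hat b_p$ against $x_p\sim b_p$. This holds for closed-loop policies too, because the agent's own probabilities cancel. The conditional mean of the fraction is therefore at most one. As $\|v_t\|_1\le1+\theta$,
$$\mathbb E\Lambda_t\le(1+\theta)^d\le1+\eta^2 .$$
By (5), $\mathrm{TV}(b_t,\hat b_t)\le\Lambda_t-1$. This proves accuracy, since the squared error on any $f:X\to[0,1]$ is at most the TV distance.

Let $\beta_t^s$ be the update of the same $\hat b_p$ computed with $M_s$. The two laws of $v_t$ are uniform on translates of a cube of side $\theta/|X|$. Their TV distance is at most $(2n/\theta)\,\mathrm{TV}(\beta_t,\beta^s_t)$.

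If $x_p$ had law $\hat b_p$, Lemma 2.1(2) would bound the conditional mean of $\mathrm{TV}(\beta_t,\beta^s_t)$ by $2(t-p)\delta$. By (5), the true conditional mean is at most $\Lambda_p$ times this. Since $\mathbb E\Lambda_p\le2$, time $t$ contributes at most $8n(t-p)\delta/\theta$. Summing with (3) gives the result. ∎

The last proof needs a bound on how often a posterior can drop.

**Lemma A.2.** On a finite probability space, let $Y$ take at most $n$ values. Let $(\mathcal F_t)$ be a filtration and let $q_t$ be the law of $Y$ given $\mathcal F_t$. Fix disjoint time intervals $(p(t),t]$ and $0<\theta\le1$. For each interval define
$$I_t(y)=\mathbf 1\{(1+\theta)q_t(y)<q_{p(t)}(y)\},\qquad B_t=\sum_yq_{p(t)}(y)I_t(y).$$
Let $\bar I_t(y)$ and $\bar B_t$ be their conditional means given $\mathcal F_{p(t)}$. Then, for $0<\zeta\le1/2$, with probability at least $1-3\zeta$,
$$\sum_t\big(I_t(Y)+\bar I_t(Y)+B_t+\bar B_t\big)=O\big(\theta^{-2}\log(n/\zeta)\log(1/\zeta)\big).$$

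*Proof.* Write $p=p(t)$. Given $\mathcal F_p$, conditioning on $Y=y$ changes the law on $\mathcal F_t$ by the density $q_t(y)/q_p(y)$. Relative entropy dominates squared Hellinger distance, and $1-(1+\theta)^{-1/2}\ge\theta/4$. Hence
$$\mathbb E\Big[\log\frac{q_t(y)}{q_p(y)}\,\Big|\,\mathcal F_p,Y=y\Big]\ge\mathbb E\Big[\Big(1-\sqrt{q_t(y)/q_p(y)}\Big)^2\,\Big|\,\mathcal F_p\Big]\ge\frac{\theta^2}{16}\bar I_t(y).$$
The density is below one where $I_t(y)=1$, so $\mathbb E[I_t(Y)\mid\mathcal F_p,Y]\le\bar I_t(Y)$. Also, $\bar B_t=\mathbb E[\bar I_t(Y)\mid\mathcal F_p]$.

The process $\log q_\tau(Y)$ is a nonpositive submartingale for the filtration generated by $\mathcal F_\tau$ and $Y$. Telescoping gives, for every $\tau$,
$$\mathbb E\Big[\sum_{p(t)\ge\tau}\big(I_t(Y)+\bar I_t(Y)\big)\,\Big|\,\mathcal F_\tau,Y\Big]\le\frac{32}{\theta^2}\log\frac1{q_\tau(Y)}.$$
Telescoping and then averaging over $Y$, whose conditional entropy is at most $\log n$, gives
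$$\mathbb E\Big[\sum_{p(t)\ge\tau}(B_t+\bar B_t)\,\Big|\,\mathcal F_\tau\Big]\le\frac{32}{\theta^2}\log n .$$

For each $y$, stop at the first time that $q_\tau(y)<\zeta/n$. The probability that this happens and $Y=y$ is at most $\zeta/n$. So $q_\tau(Y)$ ever falls below $\zeta/n$ with probability at most $\zeta$. In the first sum, discard the intervals that start at or after such a time.

Each sum now has adapted terms in $[0,2]$, and its expected remainder is always at most $H=32\theta^{-2}\log(n/\zeta)$. When a sum first exceeds $j(2H+2)$, it overshoots by at most 2. By Markov's inequality, it then goes on to exceed $(j+1)(2H+2)$ with conditional probability at most $1/2$. So each sum exceeds $\lceil\log_2(1/\zeta)\rceil(2H+2)$ with probability at most $\zeta$. ∎

**Proof of Theorem 5.3.** Condition on the action sequence throughout.

*Step 1: accuracy.* Let $\varphi=\min\{1,\bar\rho/\theta\}$ and $\bar\gamma=\sum_yq(y)\gamma(y)$. We have $1-\gamma\le(1-\rho)(1-\varphi)$, $q(1-\rho)\le(1+\theta)r$ and $\bar\gamma\le(1+\theta)\varphi$. Therefore
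$$q(1-\gamma)+\bar\gamma\,r\le(1+\theta)r\quad\text{pointwise}.\tag{6}$$

Given the observations, the hidden states form a Markov chain. So the posterior of $(x_{s_1},\dots,x_{s_{\ell-1}})$ is the product of the laws $q$ at time $p$, and of the laws $r$ at time $t$.

Suppose first that the copied tuple has exactly its posterior law at time $p$. The tests before index $i$ do not involve $y_i,\dots,y_{\ell-1}$. Backward induction on $i$ with (6) then shows that, once index $i$ is reached, the output $(y_i,\dots,y_\ell)$ has law at most $(1+\theta)^{\ell-i}$ times its posterior given $x_{s_{i-1}}=y_{i-1}$ and $z_{1:t}$.

The update is linear in the law of the copied tuple. Because the policy is open loop, that tuple is independent of $z_{p+1:t}$ given $z_{1:p}$. By induction along the chain, the tuple stored at time $t$ has conditional law at most $(1+\theta)^{\ell(\ell-1)/2}$ times its posterior.

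Thus the law of $y_\ell$ given $z_{1:t}$ is within $1-(1+\theta)^{-d^2}\le\eta/2$ of $b_t$ in TV. The $N$ copies are independent given the observations, so the mean square error is at most $\eta^2/4+1/(4N)\le\eta^2$.

The same computation, using $q(1-\gamma)\le(1+\theta)r$ for the kept entries and $(1+\theta)^{d^2}\le2$, gives
$$P\big(\text{index }i\text{ is reached with }y_{i-1}=x,\ y_i=y\mid z_{1:t}\big)\le2\,P(x_{s_{i-1}}=x\mid z_{1:t})\,q(y).\tag{7}$$
For $i=\ell$, omit $y_i=y$ and the factor $q(y)$.

*Step 2: interpolation.* Let $P_u$ be the law of the whole process, including all rejections and draws, when the environment and the sampler use $K_u=(1-u)K+uK_s$. It is a law on a finite set.

For $0<u<1$ the supports of $K_u$ are fixed, so all step probabilities are locally Lipschitz in $u$. At each endpoint they are continuous at every past that has positive probability there. Hence $P_u$ is continuous on $[0,1]$. Writing $\partial$ for the derivative in $u$, the product rule gives
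$$\epsilon\le\int_0^1\sum_{\text{steps}}\mathbb E_u\big\|\partial(\text{kernel of the step})\big\|_1\,du .\tag{8}$$
The environment contributes at most $2T\delta$. We now fix a point $u$ of differentiability, put $\bar u=\min\{u,1-u\}$, and bound the contribution of one copy of the sampler.

*Step 3: one link.* Fix $s'\le T$, and let $s=p(s')$ and $w=s'-s$. The times $t\le T$ whose chain contains $s'$ are those with $s'\le t<s'+w$. Consider the tests and draws made at the index $i$ with $s_i=s'$.

By (7), at the price of a factor 2, we may replace $y_{i-1}$ with the true state $x_s$ and average $y_i$ over $q$. Condition on $x_s$, unless $s=0$. All kernels involved are then determined by the law of the states and observations in the next at most $2w$ steps.

Let $\omega$ be this part of the path, including $x_0$ if $s=0$, and let $\xi=|\partial\log P_u(\omega)|$. Since $\|\partial K_u(\cdot\mid x,a)\|_1\le2\delta$ and $|\partial K_u|\le K_u/\bar u$,
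$$\mathbb E\xi\le4w\delta,\qquad\xi\le2w/\bar u .\tag{9}$$

Put $Y=x_{s'}$ and $\mathcal F_t=\sigma(z_{s+1:t})$. Write $\xi_t=\mathbb E[\xi\mid\mathcal F_t]$ and $\xi_t(y)=\mathbb E[\xi\mid\mathcal F_t,Y=y]$. In the notation of Lemma A.2, $q=q_p$ and $r=q_t$, where $p=p(t)$.

Every event $E$ of positive probability determined by $\omega$ satisfies $|\partial\log P_u(E)|\le\mathbb E[\xi\mid E]$. Hence
$$|\partial\log q_t(y)|\le\xi_t(y)+\xi_t$$
on the support of $q_t$. For the same reason, the law of a draw at time $t$ has derivative of $L^1$ norm at most $2\xi_t$.

The draw at $t=s'$ thus contributes $O(w\delta)$. A time $t>s'$ contributes at most a constant times
$$\mathbb E\Big[\sum_yq(y)|\partial\gamma(y)|+\bar\gamma\,\xi_t\Big].\tag{10}$$
Define
$$S_t=\sum_yI_t(y)\Big[r(y)\xi_t(y)+q(y)\big(\xi_p(y)+\xi_t+\xi_p\big)\Big].$$
Both $\rho$ and $\partial\rho$ vanish where $I_t=0$, and $(1+\theta)r<q$ where $I_t=1$. Differentiating $\rho$ and $\bar\rho$ therefore gives
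$$\sum_yq(y)|\partial\rho(y)|\le2S_t,\qquad|\partial\bar\rho|\le3S_t .$$
We also have $|\partial\gamma|\le|\partial\rho|+|\partial\bar\rho|/\theta$ and $\bar\gamma\,\xi_t\le2\bar\rho\,\xi_t/\theta\le2S_t/\theta$. So (10) is at most $7\,\mathbb ES_t/\theta$. Applying the tower property to the four terms of $S_t$ in order,
$$\mathbb ES_t=\mathbb E\big[\xi\,\big(I_t(Y)+\bar I_t(Y)+B_t+\bar B_t\big)\big].\tag{11}$$

*Step 4: summation.* Split the times $t>s'$ into at most $d$ classes by the value of $t-p(t)$. Within a class, the intervals $(p(t),t]$ are disjoint. Apply Lemma A.2 with $\zeta=\bar u\delta/T$.

The sum in that lemma never exceeds $4T$. By (9), its exceptional event contributes at most $(2w/\bar u)\cdot4T\cdot3\zeta=24w\delta$ to the sum of (11) over the class. Off that event we use $\mathbb E\xi\le4w\delta$. Hence the link $(s,s')$ contributes
$$O\big(w\delta\,d\,\theta^{-3}\log(n/\zeta)\log(1/\zeta)\big).$$

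By (3), the lengths $w$ of all links sum to at most $Td$. Let $L=\log(T/\delta)$. Then $\log(1/\zeta)=L+\log(1/\bar u)$, so the integral over $u$ of $\log(n/\zeta)\log(1/\zeta)$ is $O(L^2\log n)$. Summing over the $N$ copies in (8) gives
$$\epsilon=O\big(NT\delta\,d^2\theta^{-3}L^2\log n\big)=O\big(T\delta\,L^{10}\log n/\eta^5\big),$$
because $\theta=\eta/(2d^2)$ and $d=O(L)$. ∎
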